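# Decentralized Asynchronous Matching Bandits at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit learning in matching markets is usually studied with a fixed set of players who start together. In an open market, players arrive and leave unannounced, share no clock, and observe only the outcomes of their own proposals. With $K$ arms, the best known bounds on the number of rounds that miss the player-optimal stable matching either grow as $T^{1-1/K}$ or are linear in the time of the last arrival or departure. Two obstacles stand in the way of a better rate. First, a departure can change everyone's partner without changing anyone's feedback. Second, a low-priority player may be unable to signal to the others or to sample the arms they occupy.

We give a deterministic algorithm in which players switch between exploration and exploitation according to a short periodic audit. With $M$ players in total and minimum reward gap $\Delta$, its regret is
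$$\mathcal O\big(\sqrt{KMT\log K}+K^2M+KM\log T/\Delta^2\big).$$
We also prove a lower bound of $\Omega(\sqrt{KMT})$, valid even with known preferences and a global clock. This determines the minimax rate for long horizons up to a factor $\sqrt{\log K}$. The same leading term is achievable when the arms must learn their preferences too.

## 1 Introduction

In a matching bandit problem, players repeatedly propose to arms, and each arm accepts the proposer it ranks highest (Liu et al., 2020). Players learn their preferences from noisy rewards. The usual target is the player-optimal stable matching (POSM), which deferred acceptance computes when preferences are known (Gale and Shapley, 1962). For a fixed, synchronized population, decentralized algorithms reach this target with logarithmic regret (Zhang et al., 2022; Kong and Li, 2023).

Labor markets and online platforms, however, have turnover. Gao et al. (2026) studied matching bandits with unannounced arrivals and departures and no global clock, and obtained a bound growing as $T^{1-1/K}(\log T)^{2/K}$. Chen, Gao and Zhang (2026) obtained $\mathcal O(t_*+K^2\log T)$ for known preferences and $\mathcal O(t_*+K^4\log T/\Delta^2)$ for two-sided learning, where $t_*$ is the time of the last arrival or departure. These last two bounds are strong when the population settles early, but one departure at time $T/2$ makes them linear. This leaves a basic question open: *what is the optimal regret when players may come and go at any time?* Further related work is discussed in Appendix A.

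### 1.1 Our Contribution

Our starting point is the ACE algorithm of Fan, Zhao, Li and Wang (2025), for bandits in which colliding players all receive zero. There, each player keeps a set of arms she believes to be occupied. She spends a small fraction of her time testing them, and returns to exploration when one is released. Balancing the cost of testing against the delay of detection gives a $\sqrt T$ rate. Carrying this idea to matching markets raises two challenges.

**(i) Testing occupied arms does not reveal every relevant departure.** Let players 1, 2 and 3 have top two choices $(x,y)$, $(y,x)$ and $(x,z)$. Let arm $x$ rank them $2,3,1$, and let arm $y$ prefer 1 to 2. The POSM is $1y,2x,3z$. After player 3 leaves it is $1x,2y$, yet a player who tests her favorite arm alone is still rejected. Rerunning deferred acceptance would find the change, but can take order $K^2$ rounds each time.

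**(ii) Information may flow in one direction only.** A newcomer whom every arm ranks last has no effect on anyone's feedback. She cannot ask for the time, for a restart, or for samples of an occupied arm.

We propose **Certify, then Adaptively Repair or Exploit (CARE)**. Once every $W$ rounds, the players run an audit of $\mathcal O(K\log K)$ rounds. It identifies a group whose arms form the POSM of that group taken alone. This group keeps exploiting, while the other players explore and then resume deferred acceptance from the certified matching. The audit also certifies that the arms a player has set aside as occupied cannot affect the outcome.

Audits cost $\mathcal O(KT\log K/W)$ rounds in total, and each arrival or departure costs $\mathcal O(W)$. Balancing the two gives the leading term, and learning adds only a logarithmic term. Our lower bound shows that audits cannot be much cheaper: news of a departure may have to pass through $K-1$ players in sequence, each of whom must leave her arm to hear it.

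## 2 Preliminaries

There are $K\ge2$ arms, $T\ge 2$ rounds and at most $M$ players. Player $j$ is active from round $T^j_{\rm start}$ to round $T^j_{\rm end}$. These times are arbitrary and fixed in advance. A player knows neither them, nor the current round, nor who else is active.

**Assumption 1.** At most $K$ players are active in any round.

Each arm has a fixed strict priority order over the players, which they do not know. In every round, each active player must propose to one arm, and each arm accepts its highest-priority proposer. A player observes whether she was accepted. If arm $k$ accepts player $j$, she also receives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu^j_k$. She prefers arms with larger means, and we assume
$$\Delta:=\min_{j}\min_{k\ne k'}|\mu^j_k-\mu^j_{k'}|>0.$$

A matching of all active players is *stable* if every arm that a player prefers to her own is matched to someone it ranks above her. The POSM is the stable matching that every player weakly prefers to all others. A round is *wrong* if its accepted proposals do not form the POSM of the currently active players. The regret is
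$$R(T):=\mathbb E\big[\text{number of wrong rounds in }1,\dots,T\big].$$
This is the mismatch cost of Chen et al. (2026), who also make Assumption 1. It upper bounds each player's expected reward loss relative to her current POSM partner.

## 3 Algorithm

### 3.1 Notations

Arm 1 is called the *hub*. A player's *rank* is her position among the active players in the hub's priority order, with rank 1 at the top. Set
$$b:=\lceil\log_2(K+1)\rceil,\qquad L:=20K+28K(b+1).$$
The cycle length $W$ is a multiple of 8 with $W\ge120K^2$.

Player $j$ stores an arm $\hat k^j$ and a set $\mathcal A^j$ of arms that she regards as occupied. For each arm $k$, she stores the number $N^j_k$ of rewards she has recorded and their mean $\hat\mu^j_k$. Her confidence interval is $\hat\mu^j_k\pm\sqrt{2\ln T/N^j_k}$, or the whole line if $N^j_k=0$.

She is *ready* if $\hat k^j\notin\mathcal A^j$ and the intervals of the arms outside $\mathcal A^j$ are pairwise disjoint. In that case, $\mathcal B^j$ denotes the set of arms outside $\mathcal A^j$ whose intervals lie above that of $\hat k^j$.

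Players cannot abstain, so we simulate abstention with *steps* of four rounds. A player who *acts at $k$* proposes to $k$ four times. A player who *idles* proposes to arms $1,1,2,2$. An acting player reads her outcome in the fourth round if $k=1$, and in the first round otherwise. Idle players therefore never affect the outcome of a step. We use two primitives, during which everyone else idles.

- A *contest at $k$* is one step in which a given set of players act at $k$. The accepted player wins.
- A *message at $k$* takes $b$ steps. The receiver acts at $k$ throughout, and the sender acts at $k$ on the 1-bits of a number in $\{0,\dots,K\}$. The receiver reads the number from her rejections if $k$ prefers the sender. She reads 0 otherwise, or if there is no sender.

> **Algorithm 1: CARE (from the view of player $j$)**
>
> **Input:** $K,T,W$. **Init:** $\hat k^j=1$, $\mathcal A^j=\emptyset$, and $N^j_k=\hat\mu^j_k=0$ for all $k$.
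>
> Join cycles by the rules of Section 3.2. After the $20K$-round header of a cycle:
> 1. **Audit** for $7K(b+1)$ steps (Algorithm 2). A flagged player enters the exploration phase. An unflagged player enters the exploitation phase.
> 2. **Scan** for $K$ steps.
> 3. **Sample** for $W/8$ steps.
> 4. **Match** for $K^2$ steps.
> 5. Act at $\hat k^j$ until the cycle ends.

The header and audit take $L\le52K^2$ rounds, so these parts fit into $W$ rounds. If an instruction cannot be carried out, the player idles and keeps her state.

### 3.2 Synchronization

A *tick* is a stay on the hub of exactly one round. Steps visit the hub only in runs of at least two rounds, so no overlap of steps can imitate a tick.

A player arrives as a *listener*, proposing to the hub in every round. She *hears a tick* in round $t$ if she listened in rounds $t-2,t-1,t$ with outcomes accept, reject, accept. There are three rules.

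- **Leader.** A listener who is accepted in $W$ consecutive listening rounds becomes a leader. She takes rank 1 and runs cycles back to back. In each header she proposes to arm 2, except in rounds $8K$ and $14K+2$, when she proposes to the hub. If she is rejected in either of these two rounds, she immediately becomes a listener.
- **Second tick.** Suppose a listener hears a tick in round $t$, exactly $6K+r$ rounds after the last one she heard, where $2\le r\le K$. She takes rank $r$ and regards $t$ as round $14K+4r-5$ of a cycle. She spends the rest of the header on arm 2, except for a tick in round $t+3$. She completes the cycle and then listens again.
- **First tick.** After any other tick heard in round $t$, she spends rounds $t+1,\dots,t+3K$ on arm 2, except for a tick in round $t+2$. Then she listens again.

Two waves of ticks thus travel down the ranks at different speeds. The delay between them tells each player her rank and the time.

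### 3.3 Audit

From now on we identify players with their ranks. All players begin the audit unflagged, and flagged players continue to perform their roles.

> **Algorithm 2: Audit**
>
> **Test 1 (stability).** For $k=1,\dots,K$, the ready players do the following.
> - Those with $k\in\{\hat k^j\}\cup\mathcal B^j\cup\mathcal A^j$ hold a contest at $k$. If the winner has $\hat k^j=k$, she is the *holder* $h(k)$. Otherwise $k$ has no holder.
> - Those with $k\in\mathcal B^j$ hold a contest at $k$, with winner $s(k)$, and a contest at the hub, with winner $e(k)$.
> - Those with $k\in\mathcal A^j$ hold a contest at the hub, with winner $u(k)$.
> - Five messages carry the sender's rank: $h(k)\to e(k)$, $h(k)\to u(k)$ and $s(k)\to e(k)$ at arm $k$, then $e(k)\to h(k)$ and $e(k)\to s(k)$ at the hub. A player idles during a message to herself.
>
> Flag every player who is not a holder. Flag $e(k)$ or $u(k)$ if she reads 0 as the rank of $h(k)$.
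>
> A *link* is a triple $(i,q,k)$ with $i=e(k)$, $q\in\{h(k),s(k)\}$ and $i<q$. Both ends now know it, and $k$ prefers $q$ to $i$. A cut $c\ge0$ is *closed* if no link has $i\le c<q$. Let $\beta(j)$ be the largest closed cut smaller than $j$.
>
> **Test 2 (optimality), $K$ steps.** Player $j$ goes through the arms $k$ with $s(k)=j$, acting at each until she is rejected there. When none remains she is *done*. From then on she acts at $\hat k^j$ if she is a holder, and idles otherwise. At the end, flag all players who are not done.
>
> **Test 3 (occupied sets).** For $j=1,\dots,K-1$, player $j$ sends two numbers to $j+1$ at the hub: the largest $q$ over links with $i\le j$ (0 if there is none), and $\beta(j+1)$. She computes them from her own links and the numbers she received. Flag $u(k)$ if $h(k)>\beta(u(k))$.
>
> **Alarm.** For $q=K,\dots,1$, take two steps.
> - (a) Player $q$ and all flagged players hold a contest at the hub. Flag $q$ if she loses.
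> - (b) Each player $i$ with a link $(i,q,k)$ acts at the smallest such $k$, and is flagged if rejected. Player $q$, if flagged, acts at the arm of her link $(i,q,k)$ with lexicographically smallest $(i,k)$, if she has one.

The audit needs at most $K(4+5b)+K+2bK+2K=7K(b+1)$ steps, and is padded to this length.

### 3.4 Exploration Phase

An exploring player $j$ proceeds as follows.

- **Scan.** In step $\tau$ she acts at arm $1+((j+\tau)\bmod K)$. She then replaces $\mathcal A^j$ by the set of arms that rejected her.
- **Sample.** She considers the arms outside $\mathcal A^j$ whose interval meets that of another arm outside $\mathcal A^j$. She acts at the least sampled of them and records one reward if accepted. If there is no such arm, she idles. Rewards are recorded at no other time.
- **Match.** She orders the arms outside $\mathcal A^j$ by decreasing empirical mean and sets $\hat k^j$ to the first. In each step she acts at $\hat k^j$, and she advances $\hat k^j$ to the next arm whenever she is rejected.

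### 3.5 Exploitation Phase

An exploiting player acts at $\hat k^j$ in every step after the audit. She ignores rejections except during Match. There, a rejection advances $\hat k^j$ to the next arm outside $\mathcal A^j$ in her order.

**Remark 1.** The audit makes no assumption about how $\hat k^j$ and $\mathcal A^j$ were produced. An arrival or departure in the middle of a cycle may corrupt them arbitrarily, at a cost of only a constant number of cycles.

## 4 Theoretical Analysis

Let $W^\star$ be the smallest multiple of 8 that is at least $\max\{120K^2,\sqrt{LT/M}\}$.

**Theorem 1.** *For every admissible $W$, CARE satisfies*
$$R(T)\le \frac{LT}{W}+16MW+\frac{512KM\ln T}{\Delta^2}+18KM .$$
*In particular, $W=W^\star$ gives*
$$R(T)=\mathcal O\big(\sqrt{KMT\log K}+K^2M+KM\log T/\Delta^2\big).$$
*If players know their preferences and use the single points $\{\mu^j_k\}$ as intervals, then $R(T)\le LT/W+16MW$ for all $T$ simultaneously.*

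We derive the theorem from five lemmas, which are proved in Appendix B.

*Proof.* Let $\mathcal E_0$ be the event that some confidence interval ever misses its mean. Hoeffding's inequality and a union bound over players, arms and sample sizes give $\Pr[\mathcal E_0]\le2KM/T^3$. Lemmas 2–5 hold on the complement of $\mathcal E_0$.

A *stretch* is a maximal interval of rounds with a constant, nonempty set of active players. There are at most $2M$ stretches. We distinguish three kinds of cycles.

- A cycle is *aligned* if it lies within a stretch and all active players run it with the same timing and their true ranks.
- An aligned cycle is *complete* if, after Sample, each explorer's intervals outside $\mathcal A^j$ are pairwise disjoint.
- An aligned cycle is *quiet* if nobody is flagged.

**Lemma 1.** *All but at most $6W$ rounds of a stretch are covered by one run of consecutive aligned cycles.*

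**Lemma 2.** *In an aligned cycle, the unflagged players are $U=\{1,\dots,c\}$ for some closed cut $c$. Their arms $\hat k^j$ form the POSM of the market whose only players are $U$. For $j\in U$, every $k\in\mathcal A^j\cup\mathcal B^j$ has a holder in $U$ whom $k$ prefers to $j$.*

Call the players' joint state *correct* if all are ready, the arms $\hat k^j$ form the POSM, and every $k\in\mathcal A^j$ is matched to a player whom $k$ prefers to $j$.

**Lemma 3.** *A complete cycle ends in a correct state.*

**Lemma 4.** *After two consecutive complete cycles, all later cycles of the same run are quiet.*

**Lemma 5.** *At most $8KMn_0/W$ aligned cycles are incomplete, where $n_0:=32\ln T/\Delta^2+1$.*

We split the regret into four terms.

**A: rounds outside the runs of Lemma 1.** There are at most $12MW$.

**B: cycles of these runs that are not quiet.** By Lemma 4, a run with $x$ incomplete cycles has at most $2x+2$ such cycles. By Lemma 5, they contain at most $4MW+16KMn_0$ rounds in total.

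**C: quiet cycles.** By Lemma 2, only the first $L$ rounds of each can be wrong. They contribute at most $LT/W$.

**D: the event $\mathcal E_0$.** It contributes at most $T\Pr[\mathcal E_0]\le2KM$.

Adding the four terms gives the bound. With known preferences, $\mathcal E_0$ is empty and every aligned cycle is complete. ∎

The next theorem is proved in Appendix C. It holds for randomized protocols, even with known preferences, identifiers, shared randomness and a global clock.

**Theorem 2.** *There is a family of markets with $\Delta=1/K$ on which every protocol satisfies the following.*

*(i) If $M\ge2K$ and $T\ge KM$, some schedule of arrivals and departures forces $R(T)\ge\sqrt{KMT}/23$.*

*(ii) Suppose the protocol has regret at most $C\in[K,T/4]$ when $K$ players stay throughout. Then some schedule with at most one departure forces $R(T)\ge(K-1)T/(16C)$.*

Part (i) shows that the leading term of Theorem 1 is optimal up to $\sqrt{\log K}$. Part (ii) shows that our guarantee cannot follow from a sharper analysis of the $\mathcal O(t_*+K^2\log T)$ protocol. Any protocol with that guarantee has regret $\Omega(T/(K\log T))$ on some schedule with at most one departure.

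Finally, consider two-sided learning as in Chen et al. (2026). Each arm recognizes returning proposers, chooses which one to accept, and learns its priorities from its own rewards in $[0,1]$. Let $\Delta$ now also be at most each arm's gap between any two simultaneously active players. Appendix D proves the following.

**Corollary 3.** *With two-sided learning, CARE preceded by a warm-up achieves*
$$R(T)=\mathcal O\big(\sqrt{KMT\log K}+K^2M+KM\log^2T/\Delta^4\big)$$
*without knowing $\Delta$. If $\Delta$ is known, the last term can be replaced by $KM\log T/\Delta^2$.*

## 5 Limitations and Future Work

Like ACE, our algorithm takes $T$ as input, whereas the protocols of Chen et al. (2026) do not. The optimal cycle length also uses the bound $M$. Without it, choosing $W$ of order $\sqrt{LT}+K^2$ gives the leading term $M\sqrt{KT\log K}$. We do not know whether the optimal rate can be attained with no tuning.

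A factor $\sqrt{\log K}$ separates our bounds, and we do not claim that the lower-order terms are optimal. The lower bound assumes that arms accept their favorite proposer. Arms that deviate in order to carry messages might allow a better dependence on $K$.

## Appendix A: Related Work

Table 1 compares results for markets with arrivals, departures and no global clock.

| | Who learns | Bound |
|---|---|---|
| Gao et al. (2026) | Both sides | $T^{1-1/K}(\log T)^{2/K}$ (dependence on $T$) |
| Chen et al. (2026) | Nobody | $t_*+K^2\log T$ |
| Chen et al. (2026) | Both sides | $t_*+K^4\log T/\Delta^2$ |
| Theorem 1 | Nobody | $\sqrt{KMT\log K}+K^2M$ |
| Theorem 1 | Players | $\sqrt{KMT\log K}+K^2M+KM\log T/\Delta^2$ |
| Corollary 3 | Both sides | $\sqrt{KMT\log K}+K^2M+KM\log^2T/\Delta^4$ |
| Theorem 2 (lower bound) | Nobody | $\sqrt{KMT}$ |

*Table 1. The time $t_*$ can be as large as $T$. Chen et al. define $\Delta$ on the final market only.*

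Several ingredients come from earlier work.

- Occupied sets, their infrequent retesting, switching between the two phases, and doubled pulls come from Fan et al. (2025).
- Chen et al. (2026) coordinate through a designated arm whose top player takes the lead after a timeout. Our hub follows them. They also show, with two players, that detecting departures requires wrong rounds.
- Ranking players at a common arm and signaling by rejections appear in Sankararaman et al. (2021) and Zhang et al. (2022).
- Test 2 checks the classical characterization of the POSM by rotations, or stable improvement cycles (Gusfield and Irving, 1989; Erdil and Ergin, 2008).
- Checking a state and repairing it only on failure is a standard principle of self-stabilization (Awerbuch et al., 1991).
- Our lower bound combines a vacancy chain (Blum et al., 1997) with a window argument in the style of Garivier and Moulines (2011).

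## Appendix B: Proof of Theorem 1

### Proof of Lemma 1

*There is never more than one leader.* Suppose $j$ is promoted after being accepted at the hub in rounds $t-W+1,\dots,t$. Any other leader was accepted at the hub in the round of her own promotion, so that round was at most $t-W$. Had she remained a leader through these $W$ rounds, one of them would have been round $8K$ of her cycle. She would have been rejected in it and resigned.

*Heard ticks are real.* Suppose a listener hears a tick in round $t$, and rounds $t-2,t-1,t$ lie in one stretch. Then a player above her was at the hub in round $t-1$ and in neither adjacent round. Steps and listening produce only longer stays, so this tick was prescribed by one of the three rules.

*The top player becomes the leader.* Let the stretch begin in round $t_0$. From then on, rank 1 is never rejected at the hub, so she hears no tick after round $t_0$. A response to a tick lasts fewer than $W$ rounds. Hence she is the unique leader from round $t_0+2W$ until the stretch ends. Below, "cycle" refers to her cycles.

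Every tick of a non-leader comes three or four rounds after a tick of a player above her. Tracing back, from round $t_0+2W+4K$ on, a tick of rank $r$ comes at most $4(r-1)$ rounds after a tick of the leader. Only ticks of ranks at most $K-1$ can be heard. Thus, from round $t_0+3W$ on, ticks are heard only in rounds $8K+1,\dots,18K-5$ of a cycle.

*Everyone is listening in time.* Take a cycle within the stretch that starts in round $t_0+4W$ or later.

- Responses to ticks heard before the previous cycle are over.
- Responses to first ticks heard in the previous cycle ended by its round $21K$.
- A player who heard a second tick in the previous cycle assigned a number at least $14K+3$ to a round whose true number was at most $18K-5$. She finishes fewer than $4K$ rounds late.

So all non-leaders listen in rounds $4K,\dots,8K$ of the present cycle. Nothing is heard in rounds $1,\dots,8K$, so the next tick each of them hears counts as a first tick.

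*The two waves.* A listener is rejected as long as someone above her is listening. By induction on $r\ge 2$, rank $r$ therefore hears her first tick in round $8K+3r-5$ and relays it in round $8K+3r-3$. These ticks are over by round $11K-3$. She resumes listening in round $11K+3r-4$, which lies in $[11K+2,14K-4]$.

By the same induction, she hears her next tick in round $14K+4r-5$, exactly $6K+r$ rounds after the first. She obtains her true rank and the true round number, so the cycle is aligned.

The first such cycle starts before round $t_0+5W$, and fewer than $W$ rounds of the stretch follow the last one. If there is no such cycle, the stretch has fewer than $6W$ rounds. ∎

### Proof of Lemma 2

Let $n$ players be active.

*Step 1: the alarm.* Let $x$ be the smallest rank flagged in Tests 1–3, with $x=n+1$ if there is none. Put $c:=\beta(x)$.

Nobody of rank at most $c$ is flagged during the alarm. Indeed, consider the first such player to be flagged. In step (a) this would require a flagged player above her. In step (b) it would require a link to a flagged player, and that link would cross the closed cut $c$.

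We show by downward induction that each $q\in(c,n]$ is flagged by the end of her step (a). This is clear for $q\ge x$. If $c<q<x$, then the cut $q$ is not closed, so there is a link $(i,q',k)$ with $i\le q<q'$. By induction, $q'$ was flagged before her step (b). In that step she used a link $(i',q',k')$ with $i'\le i$. Player $i'$ acted at the same arm $k'$, was rejected, and was flagged. Either $i'=q$, or $q$ loses to $i'$ in her own step (a).

Hence the unflagged set is $U=\{1,\dots,c\}$, and its members passed all three tests.

*Step 2: stability.* Each $j\in U$ is ready and is the holder of $\hat k^j$, so these arms are distinct. Let $\gamma(j)\le c$ be the smallest closed cut that is at least $j$.

If $k\in\mathcal B^j$, then $e(k)\le j$, so $e(k)$ passed Test 1 and $h(k)$ exists. No link crosses $\gamma(j)$, so
$$h(k)\le\gamma(j)\quad\text{and}\quad s(k)\le\gamma(j).\tag{1}$$
If $k\in\mathcal A^j$, then $u(k)\le j$, so $u(k)$ passed Tests 1 and 3. Thus $h(k)$ exists and
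$$h(k)\le\beta(u(k))\le\beta(j).\tag{2}$$

In both cases $h(k)\in U$. She won a contest at $k$ in which $j$ took part, so $k$ prefers her to $j$. This proves the last claim of the lemma. Since the intervals contain the true means, every arm that $j$ prefers to $\hat k^j$ lies in $\mathcal A^j\cup\mathcal B^j$. The matching on $U$ is therefore stable.

*Step 3: optimality.* Suppose it is not the POSM of $U$. By Lemma 6 in Appendix E, the map $\sigma$ for this market has a cycle. Consider an edge $i\mapsto j=\sigma(i)$ of that cycle, and put $k=\hat k^i$, so that $i=h(k)$.

If $k\in\mathcal B^j$, then (1) gives $\gamma(i)\le\gamma(j)$. If $k\in\mathcal A^j$, then (2) gives $\gamma(i)\le\beta(j)<\gamma(j)$. A strict inequality is impossible on a cycle, so every edge has $k\in\mathcal B^j$.

By (1), $s(k)$ belongs to $U$, and she truly prefers $k$ to her own arm. So $k$ ranks $\sigma(i)$ at least as high as $s(k)$. The reverse also holds, because $\sigma(i)$ took part in the contest that $s(k)$ won. Hence $\sigma(i)=s(k)$.

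In Test 2, only $s(k)$ and $h(k)$ ever act at $k$, and $h(k)$ does so only after she is done. Thus $s(k)$ can become done only strictly later than $h(k)$. All players on the cycle became done, which is a contradiction. ∎

### Proof of Lemma 3

During Scan, the explorers act at distinct arms. For an explorer $j$, the new set $\mathcal A^j$ therefore consists exactly of the arms that are held in $U$ and prefer their holder to $j$. By Lemma 2, for $j\in U$ too, every arm in $\mathcal A^j$ is held in $U$ and prefers its holder to $j$. Since the cycle is complete, every player orders the arms outside her set $\mathcal A^j$ correctly.

Consider a run of deferred acceptance on the true preferences in which the players of $U$ propose first, until all are held. By Lemmas 2 and 7, this part ends with each $j\in U$ held at $\hat k^j$. Afterwards, the proposal held by an arm only improves. Any later proposal of a player $j$ to an arm in $\mathcal A^j$ would be rejected at once, and may be skipped.

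Match is a continuation of this run with exactly those proposals skipped. Each step before termination contains a rejection, and there are at most $K(K-1)$ rejections. By Lemma 7, Match ends at the POSM.

At that point each $\hat k^j$ lies outside $\mathcal A^j$, so all players are ready. Each arm in $\mathcal A^j$ still prefers its partner to $j$. ∎

### Proof of Lemma 4

By Lemma 3, the second complete cycle begins and ends in a correct state. Call its audit *old* and the following audit *new*. Let $U=\{1,\dots,c\}$ be the unflagged set of the old audit, and let $Y$ be the set of arms held in $U$.

Both audits begin with the POSM as the matching, and the players of $U$ have the same states in both. Before the new audit, the following hold.

1. For $j\le c$, we have $\mathcal A^j\cup\mathcal B^j\subseteq Y$, by Lemma 2.
2. For $j>c$, we have $\mathcal A^j\subseteq Y$ and $\mathcal B^j\cap Y=\emptyset$. Indeed, if $j$ prefers $k\in Y$ to her own arm, stability implies that $k$ prefers its holder to $j$. So Scan put $k$ into $\mathcal A^j$.

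*Test 1.* In a correct state, each player wins the first contest at her own arm, and every arm in a set $\mathcal A^j\cup\mathcal B^j$ has a holder who beats $j$. So nobody is flagged. The holders are the same in both audits.

If $k\in\mathcal B^j$ for some $j\le c$, then the old $e(k)$ and $s(k)$ lie in $U$, by (1). The new contestants are the old contestants that lie in $U$, so $e(k)$ and $s(k)$ are unchanged. Hence the links with $i\le c$ are unchanged, and so are the closed cuts up to $c$. In particular, $c$ is still closed.

*Test 3.* If $u(k)\le c$, then this player, $h(k)$ and $\beta(u(k))$ are as in the old audit, where she passed. If $u(k)>c$, then $k\in Y$, so $h(k)\le c\le\beta(u(k))$.

*Test 2.* Consider the graph with edges $h(k)\to s(k)$.

- For $k\in Y$, such an edge is an old edge within $U$. These edges contain no cycle, because all of $U$ became done in the old audit.
- For $k\notin Y$, facts 1 and 2 show that both ends lie outside $U$. They also show that $k\in\mathcal B^j$ exactly when $j$ prefers $k$ to her own arm. So these are edges of $\sigma$ for the whole market, and they contain no cycle by Lemma 6.

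The graph is therefore acyclic. While some player is not done, there is such a player whose predecessors are all done, and she is rejected in the current step. At most one rejection is needed per arm, so everyone is done within $K$ steps.

No test flags anyone, so the alarm does not either. The cycle is quiet and changes no state, and the same holds for all later cycles of the run. ∎

### Proof of Lemma 5

Whenever $j$ samples $k$, its interval meets that of an arm $k'$ with $N^j_{k'}\ge N^j_k$. If $N^j_k>0$, this implies $\Delta\le4\sqrt{2\ln T/N^j_k}$. Hence $N^j_k\le n_0$ at all times, and at most $KMn_0$ rewards are ever recorded.

In an incomplete cycle, some explorer acts in every Sample step, since an explorer who idles once keeps disjoint intervals. She acts outside her occupied set, so no exploiting player beats her there. Some explorer is therefore accepted at that arm and records a reward. An incomplete cycle thus records at least $W/8$ rewards. ∎

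## Appendix C: Proof of Theorem 2

*The market.* Players $1,\dots,K-1$ are always active. Player $i$ ranks arm $i+1$ first and arm $i$ second. At most one further player, a *visitor*, is active at a time. We give her index $K$, and she ranks arm $K$ first. The remaining preferences are arbitrary, and each player's rewards are the deterministic values $1/K,2/K,\dots,1$.

Every arm prefers smaller indices, except that arm $k\ge2$ swaps players $k-1$ and $k$.

Without a visitor, the POSM gives arm $i+1$ to player $i$. With a visitor, a chain of rejections gives arm $i$ to player $i$. Note that player $i<K$ can lose to a larger index only at arm $i+1$, and only to player $i+1$.

*One window.* Fix a window of $H\ge K-1$ rounds starting in round $\tau$. Couple two executions with the same randomness and the same past. In the first, the visitor is present throughout the window. In the second, she is absent from round $\tau$ on. Let $X$ and $X'$ be their numbers of wrong rounds in the window. We claim that
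$$X'\ge H\Big(1-\frac{X}{K-1}\Big).\tag{3}$$

Put $t_K:=\tau-1$. For $i=K-1,\dots,1$, let $t_i$ be the first round of the window after $t_{i+1}$ in which player $i$ proposes to arm $i+1$ in the first execution. Put $t_i=\infty$ if there is none.

We show by downward induction that players $1,\dots,i$ act identically in both executions through round $t_i$, or through the end of the window if $t_i=\infty$. This holds for $i=K$. Suppose it holds for $i+1$. The feedback of players $1,\dots,i$ depends only on the actions of players $1,\dots,i+1$, so it agrees through round $t_{i+1}$. Strictly between $t_{i+1}$ and $t_i$, player $i$ avoids arm $i+1$, so their feedback depends only on their own actions and continues to agree. Their actions therefore agree through round $t_i$.

The finite times among $t_{K-1},\dots,t_1$ are distinct wrong rounds of the first execution. If $X<K-1$, then $t_1=\infty$, and player 1 acts identically throughout the window. She has different POSM arms in the two executions, so $X+X'\ge H$. Since $H\ge K-1$, this gives (3). If $X\ge K-1$, then (3) is trivial.

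*Proof of (i).* Put $m:=M-K+1\ge M/2$, and take $m$ consecutive segments of length $S:=\lfloor T/m\rfloor$. Then $S\ge K$ and $S\ge T/(2m)$. Each segment contains $p:=\lfloor S/H\rfloor$ disjoint windows of length $H:=\lceil\sqrt{(K-1)S}\,\rceil$. We have $K-1\le H\le S$ and $p(K-1)\ge\sqrt{(K-1)S}/4$.

Assign a new visitor to each segment, and draw the following choice independently for each. With probability $1/2$, she is present for the whole segment. Otherwise, she is present only in the rounds of the segment that precede a uniformly chosen window.

Condition on the choices for earlier segments. Let $x_w$ be the expected number of wrong rounds in window $w$ if the visitor stays. By (3), the expected number of wrong rounds in the segment is at least
$$\sum_{w=1}^p\left[\frac{x_w}{2}+\frac{H}{2p}\Big(1-\frac{x_w}{K-1}\Big)^{+}\right]\ \ge\ \frac12\min\{p(K-1),H\}\ \ge\ \frac{\sqrt{(K-1)S}}{8}.$$
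Summing over the segments gives at least $\frac18\sqrt{(K-1)mT/2}\ge\sqrt{KMT}/23$. Some fixed schedule has regret at least this average.

*Proof of (ii).* Put $H:=\lfloor(K-1)T/(4C)\rfloor$, which lies in $[K-1,T]$. There are at least $T/(2H)$ disjoint windows of this length. When the visitor stays throughout, one of them has $\mathbb E[X]\le2CH/T\le(K-1)/2$. Remove her at the start of that window. By (3), the regret is at least $H/2\ge(K-1)T/(16C)$. ∎

## Appendix D: Proof of Corollary 3

Put $n_1:=\lceil W/K\rceil$. On arrival, a player warms up by proposing to each arm in turn until it has accepted her $n_1$ times. She then runs CARE, treating her empirical means as known preferences.

If an arm has proposers whom it has accepted fewer than $n_1$ times, it accepts one of them. Otherwise it accepts the proposer whose first $n_1$ rewards to the arm have the largest mean.

Suppose first that $W\ge8K\ln T/\Delta^2$. By Hoeffding's inequality, all of the at most $2KM$ estimates have error below $\Delta/2$, except with probability $4KM/T^4$. Assume this event holds.

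Every round in which someone is warming up contains a warm-up acceptance. So there are at most $KMn_1\le2MW$ such rounds.

Redefine a stretch as a maximal interval with a constant nonempty population and no warm-up. Each begins just after a departure or the end of a warm-up, so there are at most $2M$. Within a stretch, both sides use their true preferences. The only property of earlier rounds needed in Lemmas 1–4 is that there is at most one leader, and its proof uses only that the hub accepts at most one player per round. Therefore
$$R(T)\le LT/W+18MW+4KM.\tag{4}$$

If $\Delta$ is known, take the smallest admissible $W\ge\max\{W^\star,8K\ln T/\Delta^2\}$ and apply (4).

Otherwise take $W=W^\star$. Either (4) applies, or $\sqrt{LT/M}<8K\ln T/\Delta^2$. In the latter case, $L\ge K$ gives $R(T)\le T\le64KM\ln^2T/\Delta^4$. ∎

## Appendix E: Technical Lemmas

Both lemmas concern a fixed market with strict, complete preferences and at most $K$ players.

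**Lemma 6** (Gusfield and Irving, 1989; Erdil and Ergin, 2008). *Let $\nu$ be a stable matching. Among the players who prefer $\nu(i)$ to their own arm, let $\sigma(i)$ be the one whom $\nu(i)$ ranks highest, if there is any. Then $\nu$ is the POSM if and only if $\sigma$ has no cycle.*

*Proof.* Suppose $\sigma$ has a cycle, and give $\nu(i)$ to $\sigma(i)$ for each $i$ on it. The players on the cycle improve, and the others are unaffected. A player who now prefers an arm to her own also did so before. That arm has either its old partner or its highest-ranked such player. So the new matching is stable, and $\nu$ is not the POSM.

Conversely, suppose the POSM $\nu^*$ differs from $\nu$. Let $Z$ be the set of players who are strictly better off under $\nu^*$. For $j\in Z$, stability implies that $\nu^*(j)$ is matched under $\nu$, and its partner there must lie in $Z$. So $\nu^*$ permutes the arms of $Z$, and $\sigma$ is defined on $Z$. If $\sigma(i)\notin Z$ for some $i\in Z$, then $\sigma(i)$ and $\nu(i)$ would violate the stability of $\nu^*$. Hence $\sigma$ maps $Z$ into itself and has a cycle. ∎

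**Lemma 7** (Gale and Shapley, 1962; McVitie and Wilson, 1971). *Let unmatched players propose in any order, each to her best arm that has not yet rejected her. Let each arm hold its best proposal so far and reject the rest. This process ends at the POSM, and no player is rejected by all $K$ arms.*
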